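\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}

\title[Transportation inequalities for rough noise]{Transportation inequalities under uniform metric for stochastic heat equations with rough noise: the failure of $T_2$ and its replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider the stochastic heat equation on $[0,T]\times[0,1]^d$ driven by a time-white Gaussian noise whose spatial covariance need not be nonnegative. The drift is Lipschitz, the diffusion coefficient is bounded with a bounded Lipschitz derivative, and the initial value is H\"older continuous of a suitable order. Under a growth condition on the spectral measure, we prove that the law of the solution satisfies $W_q\le C(\Ent^{1/2}+\Ent^{1/q})$ under the uniform metric, with an explicit $q\in(1,2]$. For $d=1$ and fractional noise of Hurst index $H\in(\frac14,\frac12)$, one has $q=1+2H$. In that case, if the drift is bounded and the diffusion coefficient is positive, periodic and not constant, we show that Talagrand's inequalities $T_2$ and $T_1$ fail, and that the order $q$ and both exponents are optimal. This follows from exact logarithmic asymptotics for the probability that the solution follows a large multiple of a given path with square integrable forcing.

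\section{Introduction}

This paper is concerned with transportation inequalities for the stochastic heat equation on $D=[0,1]^d$,
\begin{equation}\label{SPDE}
\begin{cases}
\partial_t u(t,x)=\Delta u(t,x)+\sigma(u(t,x))\dot F(t,x)+b(u(t,x)), & t\in(0,T],\ x\in(0,1)^d,\\
u(t,x)=0, & x\in\partial D,\\
u(0,x)=u_0(x), & x\in D.
\end{cases}
\end{equation}
The initial value is a deterministic element of the space $E$ of continuous functions on $D$ that vanish on $\partial D$. The noise $F$ is centered Gaussian, with
\[
\ee[F(\varphi)F(\psi)]=\int_0^\infty ds\int_{\rr^d}\widehat{\varphi_s}(\xi)\overline{\widehat{\psi_s}(\xi)}\,\lambda(d\xi),\qquad \widehat g(\xi)=\int_{\rr^d} e^{-2\pi i\xi\cdot x}g(x)\,dx,
\]
where $\lambda$ is a nonnegative symmetric measure. The spatial covariance $f$ is the Fourier transform of $\lambda$. We do not require $f$ to be nonnegative, or even to be a function. Our hypothesis on the noise is the following.
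\begin{itemize}
\item[$(H_{\eta,a})$.] There are $K<\infty$, $\eta>0$ and $a\in[0,\eta]$, with $\eta+a<1$, such that
\[
\lambda(\{\xi:|\xi-\zeta|\le M\})\le KM^{2\eta}\big(1+|\zeta|/M\big)^{2a},\qquad \zeta\in\rr^d,\ M\ge1.
\]
\end{itemize}
Throughout the paper we put
\[
q:=2-2a\in(1,2].
\]
We use two conditions on the data. The second is needed only when $a>0$.
\begin{itemize}
\item[(C1).] $\sigma$ and $b$ are Lipschitz, and $\sigma$ is bounded.
\item[(C2).] $\sigma$ has a Lipschitz derivative, and $u_0$ is H\"older continuous of some order greater than $a$.
\end{itemize}

Suppose that $f\ge0$ and that, for some $\eta\in(0,1)$,
\begin{equation}\label{Heta}
\int_{\rr^d}(1+|\xi|^2)^{-\eta}\lambda(d\xi)<\infty.
\end{equation}
Then $\int e^{-|\xi-\zeta|^2/M^2}\lambda(d\xi)$ is largest at $\zeta=0$, so $(H_{\eta,0})$ holds. The main example with $a>0$ is the rough fractional noise,
\begin{equation}\label{frac}
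d=1,\qquad \lambda(d\xi)=|\xi|^{1-2H}d\xi,\qquad \tfrac14<H<\tfrac12,
\end{equation}
for which $\eta=1-H$, $a=\frac12-H$ and $q=1+2H$. In any dimension, the density $\prod_i|\xi_i|^{1-2H_i}$ with $H_i\in(0,1)$ satisfies the hypothesis with $\eta=\sum_i(1-H_i)$ and $a=\sum_i(\frac12-H_i)_+$, provided that $\eta+a<1$.

Let $G_t(x,y)$ be the Dirichlet heat kernel of $D$, extended by zero for $y\notin D$, and let $S_t$ be its semigroup. We write $u_t=u(t,\cdot)$. A solution of \eqref{SPDE} is a continuous adapted random field such that
\begin{equation}\label{mild}
u(t,x)=S_tu_0(x)+\int_0^tS_{t-s}b(u_s)(x)\,ds+\int_0^t\!\!\int_DG_{t-s}(x,y)\sigma(u(s,y))F(ds,dy).
\end{equation}
When $a>0$ we also require that $(u_t)_{t\le T}$ is a.s.\ bounded in $C^\gamma(D)$ for some $\gamma>a$.

We equip $E_T=C([0,T];E)$ with the uniform metric. For probability measures $Q,P$ on $E_T$ and $p\ge1$, set
\[
W_p(Q,P)=\inf\big(\ee\|u-v\|_\infty^p\big)^{1/p},\qquad \Ent(Q|P)=\int\log\frac{dQ}{dP}\,dQ.
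\]
The infimum runs over all couplings $(u,v)$ of $Q$ and $P$, and $\Ent(Q|P)=\infty$ unless $Q\ll P$. One says that $P$ satisfies ${\bf T_p}$ if $W_p(Q,P)^2\le C\Ent(Q|P)$ for all $Q$.

M. Talagrand \cite{Tal} proved ${\bf T_2}$ for Gaussian measures, and D. Feyel and A. S. \"Ust\"unel \cite{FU} proved it on Wiener space. H. Djellout {\it et al.} \cite{DGW} treated diffusions by a Girsanov coupling. For equations with space-time white noise, see B. Boufoussi and S. Hajji \cite{BH} and D. Khoshnevisan and A. Sarantsev \cite{KS}. Under the uniform metric and for bounded Lipschitz $\sigma$, ${\bf T_2}$ is due to S. Shang and T. Zhang \cite{SZ} for space-time white noise, and to S. Shang and R. Wang \cite{SW} for colored noise satisfying $f\ge0$ and \eqref{Heta}. The paper \cite{SW} is our starting point. Later work covers the whole line \cite{LSZ} and invariant measures \cite{SZ26}.

For the rough noise \eqref{frac}, well-posedness on the line was studied by R. Balan {\it et al.} \cite{BJQ}, Y. Hu {\it et al.} \cite{HHLNT}, and Y. Hu and X. Wang \cite{HW}. See also M. Gerencs\'er \cite{Ger}, and X. Chen \cite{Chen} for the linear equation in higher dimensions. Y. Dai and R. Li \cite{DL} studied ${\bf T_2}$ in a weighted $L^2$ metric for an equation on the line with this noise. Transportation inequalities for rough and singular equations were obtained by S. Riedel \cite{Rie}, I. Gasteratos and A. Jacquier \cite{GJ}, and I. Bailleul {\it et al.} \cite{BHT}. The closest precedent for our results is finite dimensional. For rough integrals along fractional Brownian motion, the tail exponent $1+2H$ comes from the estimates of T. Cass, C. Litterer and T. Lyons \cite{CLL}, and H. Boedihardjo and X. Geng \cite{BG} showed that it cannot be improved.

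Our aim is to find out what becomes of the theorem of \cite{SW} without the sign condition $f\ge0$. The noise \eqref{frac} satisfies \eqref{Heta} for every $\eta>1-H$, so one might expect the sign condition to be technical. It is not: for this noise, $b=0$ and $\sigma(u)=2+\sin2\pi u$, even ${\bf T_1}$ fails. Under (C1), (C2) and $(H_{\eta,a})$, we prove instead that the law $P^{u_0}$ of the solution satisfies
\[
W_q(Q,P^{u_0})\le C\big(\Ent(Q|P^{u_0})^{1/2}+\Ent(Q|P^{u_0})^{1/q}\big)
\]
(Theorem \ref{thm1}). For the noise \eqref{frac}, bounded $b$, and positive, periodic, nonconstant $\sigma$, none of the three exponents can be improved (Corollary \ref{cor}). In this setting we find the exact cost of a large path $rU$ with $\partial_tU-\partial_x^2U\in L^2$. It is
\[
\frac{r^{1+2H}}{2\kappa}\int_0^T\!\!\int_0^1\frac{(\partial_tU-\partial_x^2U)^2}{|\partial_xU|^{1-2H}}\,dx\,dt
\]
to leading order, where $\kappa$ is the square of a fractional Sobolev seminorm of $\sigma$ (Theorem \ref{thm2}). Formally, this is the action of a heat equation driven by {\it space-time white} noise with coefficient $\sqrt\kappa\,|\partial_xU|^{1/2-H}$.

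The mechanism is as follows. Where $u$ has slope $r$, the function $\sigma(u)$ oscillates at frequency $r$. It carries noise from that frequency down to low frequencies, and this amplifies the noise by $r^a$. Accordingly, the proofs rest on a ``frequency'' $N(u_t)$ of the solution and on the quantity $\int N(u_t)^2dt$. This quantity controls the stochastic convolution and has tails of order $q$ after taking a square root. It also provides a random partition of time on which two solutions can be compared, an idea modeled on the greedy partitions of \cite{CLL} and their use in \cite{Rie}.

Section 2 contains the moment estimates and the well-posedness of \eqref{SPDE}. The main results are stated and proved in Section 3. The deterministic estimates are collected in the Appendix.

\section{Stochastic integrals and moment estimates}

From now on $(H_{\eta,a})$ and (C1) are in force, and so is (C2) if $a>0$. We fix
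\[
a<\gamma<\gamma'<1-\eta,
\]
with $u_0\in C^{\gamma'}(D)$ if $a>0$. Constants $C,c>0$ may depend on these exponents, on $T$ and on the data of the equation.

\subsection{Stochastic integrals and notation}
Let $\HH$ be the completion of the real Schwartz space under $\|g\|_\HH^2=\int|\widehat g|^2d\lambda$. By mollification, $\HH$ contains every bounded, compactly supported $g$ for which this integral is finite. The noise defines a cylindrical Wiener process $B$ on $\HH$. The integral of a predictable $\HH$-valued process $g$ against $F$ is the It\^o integral $\int\langle g_s,dB_s\rangle_\HH$, see \cite{DPZ}. We write
\[
Z^\phi(t,x)=\int_0^t\langle G_{t-s}(x,\cdot)\phi_s,dB_s\rangle_\HH .
\]
We use two standard consequences of the stochastic Fubini theorem: a mild solution is a weak solution, and the mild formula may be restarted at a stopping time. The latter can be checked on each Dirichlet eigenfunction.

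Let $D_T=[0,T]\times D$. We denote by $[v]_\gamma$ the $\gamma$-H\"older seminorm of a function on $D$. For a function $Z$ on $D_T$, put
\[
[Z]_*=\sup\frac{|Z(t,x)-Z(t',x')|}{\rho^{\gamma'}},\qquad \rho=|t-t'|^{1/2}+|x-x'|.
\]
If $Z_{t_0}=0$, then by interpolation
\begin{equation}\label{short}
\|Z_t\|_\infty\le\delta^{\gamma'/2}[Z]_*,\qquad [Z_t]_\gamma\le2\delta^{(\gamma'-\gamma)/2}[Z]_*,\qquad t_0\le t\le t_0+\delta.
\end{equation}
Odd periodic extension gives $[S_tv]_\gamma\le2[v]_\gamma$ for $v\in E$, and likewise for $\gamma'$. For bounded $v$ it gives $[S_tv]_\gamma\le Ct^{-\gamma/2}\|v\|_\infty$ and $\|\nabla S_tv\|_\infty\le Ct^{-1/2}\|v\|_\infty$.

\subsection{A moment inequality for the stochastic convolution}
For a predictable random field $\phi$ that is continuous in space, let $m_t=\operatorname{ess\,sup}_{s\le t}\|\phi_s\|_\infty$, with $m_0=0$, and
\[
\Gamma_t(\phi)=m_t+m_t^{1-a/\gamma}\Big(\int_0^t[\phi_s]_\gamma^{2/\gamma}ds\Big)^{a/2}.
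\]
When $a=0$ we simply put $\Gamma_t(\phi)=m_t$.

\begin{proposition}\label{moment}
If $\Gamma_T(\phi)<\infty$ a.s., then $Z^\phi$ has a version with $[Z^\phi]_*<\infty$ a.s., and for every $p>0$,
\[
\ee\,[Z^\phi]_*^p\le C_p\,\ee\,\Gamma_T(\phi)^p.
\]
\end{proposition}

\begin{proof}
Apply \eqref{inc1} of the Appendix pathwise to $\phi/m_T$. It shows that the quadratic variation associated with $Z^\phi(t,x)-Z^\phi(t',x')$ is at most $C\rho^{2-2\eta}\Gamma_T^2$. Since $\gamma'<1-\eta$, Burkholder's inequality and Kolmogorov's criterion give the claim for every large exponent $k$ such that $\ee\Gamma_T^k<\infty$.

We pass to general $p$ by the stopping argument used in \cite{SZ}. The process $\Gamma$ is adapted, nondecreasing and left continuous. For $x>0$ let $\theta=\inf\{t:\Gamma_t>x\}\wedge T$. Then $\Gamma_T(\phi\one_{[0,\theta]})\le\Gamma_T\wedge x$, and the convolutions of $\phi$ and $\phi\one_{[0,\theta]}$ agree on $\{\Gamma_T\le x\}$. This gives the required version, and for large $k>p$,
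\[
\pp([Z^\phi]_*>x)\le\pp(\Gamma_T>x)+C_kx^{-k}\,\ee(\Gamma_T\wedge x)^k.
\]
Multiply by $px^{p-1}$ and integrate over $x$.
\end{proof}

\subsection{Estimates for the solution}
Define the {\it frequency} of a function $v$ on $D$ by
\[
N(v)=1\vee\sup_{x\ne x'}\frac{\big(1\wedge|v(x)-v(x')|\big)^{1/\gamma}}{|x-x'|}.
\]
It is continuous on $C^\gamma(D)$. Since $\sigma$ is bounded and Lipschitz, and $1\wedge s\le s^\gamma$, we have
\begin{equation}\label{freq}
[\sigma(v)]_\gamma\le CN(v)^\gamma,\qquad N(v_1+v_2)\le C\big(1+[v_1]_\gamma^{1/\gamma}+\|\nabla v_2\|_\infty\big).
\end{equation}
Because increments are truncated at height one, the smooth part $v_2$ enters linearly. This is the source of the exponent $q$.

Let $h$ be a predictable $\HH$-valued process such that $R_t=(\int_0^t\|h_s\|_\HH^2ds)^{1/2}$ is a.s.\ finite. Consider the controlled equation
\begin{equation}\label{ctrl}
u=\bar u+z+y,
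\end{equation}
where
\[
\bar u_t=S_tu_0+\int_0^tS_{t-s}b(u_s)ds,\quad z=Z^{\sigma(u)},\quad y(t,x)=\int_0^t\langle G_{t-s}(x,\cdot)\sigma(u_s),h_s\rangle_\HH ds.
\]
For a stopping time $\theta\le T$, let $z^\theta$ be the stochastic convolution of $\sigma(u)\one_{[0,\theta]}$. Put
\[
X_t=X_t(u)=1+\sup_{s\le t}\|u_s\|_\infty+\Big(\int_0^tN(u_s)^2ds\Big)^{1/2}.
\]

\begin{proposition}\label{apriori}
Let $a>0$. Suppose that $u$ is continuous and adapted, and that on $[0,\theta]$ it satisfies \eqref{ctrl} and is a.s.\ bounded in $C^\gamma(D)$. Then
\begin{equation}\label{path}
X_\theta\le C\big(1+[z^\theta]_*^{1/\gamma}+R_\theta^{2/q}\big)\quad\text{a.s.},
\end{equation}
and for every $p>0$,
\begin{equation}\label{mom}
\ee\,[z^\theta]_*^p\le C_p\,\ee X_\theta^{ap},\qquad \ee X_\theta^p\le C_p\big(1+\ee R_\theta^{2p/q}\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{freq} and \eqref{det} of the Appendix,
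\begin{equation}\label{ybound}
\sup_{t\le\theta}\|y_t\|_\infty+\|y\|_{L^2(0,\theta;C^{1+\gamma})}\le CX_\theta^aR_\theta .
\end{equation}
Gronwall's inequality gives $\sup_{t\le\theta}\|u_t\|_\infty\le C(1+[z^\theta]_*+X_\theta^aR_\theta)$. The gradient of $\bar u_t-S_tu_0$ obeys the same bound. Now use \eqref{freq} with $v_1=S_tu_0+z_t$ and $v_2=u_t-v_1$, and take the $L^2(0,\theta)$ norm. We obtain
\[
X_\theta\le C\big(1+[z^\theta]_*^{1/\gamma}+X_\theta^aR_\theta\big).
\]
As $X_\theta<\infty$ and $1/(1-a)=2/q$, Young's inequality yields \eqref{path}.

The first inequality in \eqref{mom} follows from Proposition \ref{moment}, because $\Gamma_T(\sigma(u)\one_{[0,\theta]})\le CX_\theta^a$. Combining it with \eqref{path}, we get
\[
\ee X_\theta^p\le C_p\big(1+\ee X_\theta^{pa/\gamma}+\ee R_\theta^{2p/q}\big).
\]
Replace $\theta$ by $\theta\wedge\inf\{t:X_t\ge n\}$, absorb the middle term using $a<\gamma$, and let $n\to\infty$.
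\end{proof}

\begin{proposition}\label{wp}
On any stochastic basis carrying $B$, equation \eqref{SPDE} has a unique solution. Its law $P^{u_0}$ on $E_T$ does not depend on the basis. If $a>0$, then $t\mapsto u_t$ is continuous in $C^\gamma(D)$.
\end{proposition}

\begin{proof}
If $a=0$, Proposition \ref{moment} and \eqref{short} show that the Picard map is a contraction for the norm $(\ee\sup_t\|u_t\|_\infty^2)^{1/2}$ on time intervals of a fixed small length.

Let $a>0$. By Proposition \ref{moment}, which holds for every admissible pair of exponents, any solution is a.s.\ bounded in $C^{\gamma'}$, and hence continuous in $C^\gamma$. We truncate the H\"older norm, as in \cite{Ger}. Let $\pi_n$ be the radial retraction of $C^\gamma$ onto its ball of radius $n$. By (C2), the map $v\mapsto\sigma(\pi_nv)$ is Lipschitz on $C^\gamma$. Moreover, $\Gamma_T(\phi)\le C\sup_t\|\phi_t\|_{C^\gamma}$. So Proposition \ref{moment} and \eqref{short} give a contraction on short intervals for the norm $(\ee\sup_t\|u_t\|_{C^\gamma}^2)^{1/2}$. Thus the equation with coefficient $\sigma\circ\pi_n$ has a unique solution $u^n$.

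Let $\theta_n$ be the first time at which $\|u^n_t\|_{C^\gamma}\ge n$, or $T$ if there is none. The same contraction estimate shows that every $u^m$ with $m\ge n$, and every solution of \eqref{SPDE}, coincides with $u^n$ on $[0,\theta_n]$. By \eqref{mom} with $h=0$, we have $\ee\sup_{t\le\theta_n}\|u_t^n\|_{C^\gamma}\le C$ uniformly in $n$. Hence $\pp(\theta_n<T)\le C/n$, and the $u^n$ define a global solution. The laws of the Picard iterates do not depend on the basis, so neither does the law of $u$.
\end{proof}

\section{Transportation inequalities}

\subsection{The main results}

\begin{theorem}\label{thm1}
Assume {\rm(C1)} and $(H_{\eta,a})$.
\begin{itemize}
\item[(i)] If $a=0$, then $P^{u_0}$ satisfies ${\bf T_2}$ under the uniform metric for every $u_0\in E$.
\item[(ii)] If $a>0$ and {\rm(C2)} holds, then, with $q=2-2a$, every probability measure $Q$ on $E_T$ satisfies
\begin{equation}\label{main}
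W_q(Q,P^{u_0})\le C\big(\Ent(Q|P^{u_0})^{1/2}+\Ent(Q|P^{u_0})^{1/q}\big).
\end{equation}
Moreover, $\pp(\|u\|_\infty>r)\le Ce^{-cr^q}$ for all $r>0$.
\end{itemize}
\end{theorem}

Part (i) contains \cite[Theorem 3.1]{SW}. Our next two results are proved only in the following one-dimensional setting.
\begin{itemize}
\item[(P).] The noise is given by \eqref{frac}, conditions (C1) and (C2) hold, $b$ is bounded, and $\sigma$ is strictly positive, $1$-periodic and not constant.
\end{itemize}
Under (P), let $\sigma_n$ be the Fourier coefficients of $\sigma$, and let
\[
\kappa=\sum_{n\in\mathbb Z}|n|^{1-2H}|\sigma_n|^2\in(0,\infty).
\]
For $\Phi\in L^2(D_T)$, let $U(t)=\int_0^tS_{t-s}\Phi_s\,ds$. We call $\Phi$ the forcing of $U$, and we write $U'=\partial_xU$. It is classical that $\Phi\mapsto U$ is bounded from $L^2(D_T)$ to $E_T\cap L^2(0,T;W^{2,2}(0,1))$. With the convention $0/0=0$, define
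\[
I(U)=\frac1{2\kappa}\iint_{D_T}\frac{\Phi^2}{|U'|^{1-2H}}\,dx\,dt\in[0,\infty].
\]

\begin{theorem}\label{thm2}
Assume {\rm(P)}. For every path $U$ with forcing in $L^2(D_T)$,
\[
\lim_{\varepsilon\downarrow0}\,\liminf_{r\to\infty}\frac{\log\pp(\|u/r-U\|_\infty<\varepsilon)}{r^{1+2H}}
=\lim_{\varepsilon\downarrow0}\,\limsup_{r\to\infty}\frac{\log\pp(\|u/r-U\|_\infty<\varepsilon)}{r^{1+2H}}=-I(U).
\]
\end{theorem}

This is a local statement about these paths. We do not claim a full large deviation principle.

\begin{cor}\label{cor}
Assume {\rm(P)}, so that $q=1+2H$.
\begin{itemize}
\item[(a)] For all large $r$, we have $e^{-Cr^q}\le\pp(\|u\|_\infty>r)\le e^{-cr^q}$.
\item[(b)] If $\Theta$ is nondecreasing and $W_1(Q,P^{u_0})\le\Theta(\Ent(Q|P^{u_0}))$ for all $Q$ of finite entropy, then $\Theta(s)\ge c(s^{1/2}+s^{1/q})$ for all $s>0$. In particular, $P^{u_0}$ satisfies neither ${\bf T_1}$ nor ${\bf T_2}$.
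\item[(c)] For every $p>q$, there are $Q_n$ such that $\Ent(Q_n|P^{u_0})\to0$ and $W_p(Q_n,P^{u_0})\to\infty$.
\end{itemize}
\end{cor}

Thus, under (P), the best bound for $W_p$ in terms of entropy is known up to constants for every $p\ge1$. It is the right side of \eqref{main} if $p\le1+2H$, and there is no such bound if $p>1+2H$.

\subsection{The proof of Theorem \ref{thm1}}

We take the filtration to be the augmented filtration of $B$. We need the following known description of changes of measure. See the proofs of \cite[Theorem 5.6]{DGW} and \cite[Lemma 3.1]{SW}, which use no special property of $\HH$.

\begin{lemma}\label{gir}
Let $\qq\ll\pp$ on $\mathcal F_T$ have finite entropy. There is a predictable $\HH$-valued process $h$ such that $\widetilde B=B-\int_0^\cdot h_sds$ is a cylindrical Wiener process under $\qq$, and
\[
\ee^\qq R_T^2=2\Ent(\qq|\pp),\qquad \frac{d\qq}{d\pp}=\exp\Big(\int_0^T\langle h_s,d\widetilde B_s\rangle_\HH+\frac12R_T^2\Big)\quad\qq\text{-a.s.}
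\]
\end{lemma}

Under such a $\qq$, the solution $u$ satisfies \eqref{ctrl} with $\widetilde B$ in place of $B$. Stochastic convolutions under $\qq$ are always taken with respect to $\widetilde B$.

\begin{lemma}\label{tail}
If $a>0$, then $\pp(X_T(u)>r)\le Ce^{-cr^q}$ for all $r>0$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda=\{X_T>r\}$ has positive probability, and take $\qq=\pp(\cdot\,|\Lambda)$. Its entropy is $-\log\pp(\Lambda)$. By \eqref{mom} with $p=q$, we get $r^q\le\ee^\qq X_T^q\le C(1-\log\pp(\Lambda))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The tail bound in (ii) follows from Lemma \ref{tail}. Let $\mathcal E=\Ent(Q|P^{u_0})<\infty$, and define $d\qq=\frac{dQ}{dP^{u_0}}(u)\,d\pp$. Let $h$ and $\widetilde B$ be given by Lemma \ref{gir}, and let $v$ solve \eqref{SPDE} with noise $\widetilde B$. Under $\qq$, the pair $(u,v)$ is a coupling of $Q$ and $P^{u_0}$. Put $w=u-v$ and $R=R_T$. In this proof, $\ee$ and $\|\cdot\|_{L^2}$ refer to $\qq$, so that $\ee R^2=2\mathcal E$.

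Suppose first that $a=0$. Let $Y(t)$ be the $L^2$ norm of $\sup_{s\le t}\|w_s\|_\infty$. It is finite, by \eqref{det}, Proposition \ref{moment} and Gronwall's inequality, since $\sigma$ is bounded. Restart the equation for $w$ at time $t$. Proposition \ref{moment}, \eqref{short} and \eqref{det} give, for $\delta\le1$,
\[
Y(t+\delta)\le Y(t)+C\delta^{\gamma'/2}Y(t+\delta)+C\|R\|_{L^2}.
\]
Fixing a small $\delta$ and iterating, we obtain $Y(T)^2\le C\mathcal E$. This proves (i).

From now on $a>0$, so $1<q<2$. It suffices to show that $\ee\|w\|_\infty^q\le C(\mathcal E^{q/2}+\mathcal E)$.

\smallskip
{\it Step 1: stability when the frequencies are bounded.} Let
\[
\bar N_t^2=N(u_t)^2+N(v_t)^2,\qquad A_t^2=\int_0^t\bar N_s^2\,ds .
\]
We claim that there is an integer $M_0$, independent of $Q$, such that
\begin{equation}\label{stab}
\ee\big[\|w\|_\infty^2;\,A_T\le M\big]\le e^{CM}\mathcal E,\qquad M\ge M_0 .
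\end{equation}
Let $\theta$ be the first time at which $A_t\ge M$ or $\|w_t\|_{C^\gamma}\ge n$, or $T$ if there is none. Define
\[
\tau_j=\theta\wedge\inf\{t:Mt+M^{-1}A_t^2\ge j\},\qquad j\ge0 .
\]
Then $\tau_j=\theta$ for $j\ge M(T+1)$, and
\begin{equation}\label{part}
\tau_{j+1}-\tau_j\le M^{-1},\qquad\int_{\tau_j}^{\tau_{j+1}}\bar N_s^2\,ds\le M.
\end{equation}
Put $|g|_M=\|g\|_\infty+M^{-\gamma/2}[g]_\gamma$, and let $Y_j\le n$ be the supremum of $|w_t|_M$ over $[\tau_j,\tau_{j+1}]$. On this interval,
\[
w_t=S_{t-\tau_j}w_{\tau_j}+\int_{\tau_j}^tS_{t-s}\big(b(u_s)-b(v_s)\big)ds+Z^{\phi}_t+y^j_t,
\]
where $\phi=(\sigma(u)-\sigma(v))\one_{(\tau_j,\tau_{j+1}]}$, and $y^j$ is defined like $y$ with the integral restricted to $(\tau_j,\tau_{j+1}]$. In the norm $|\cdot|_M$, the first term is at most $2Y_{j-1}$, where $Y_{-1}=0$. The second is at most $CM^{-1}Y_j$.

Write $\sigma(u)-\sigma(v)=w\Sigma$ with $\Sigma=\int_0^1\sigma'(su+(1-s)v)\,ds$. Since $\sigma'$ is bounded and Lipschitz, $\|\Sigma_t\|_\infty\le C$ and $[\Sigma_t]_\gamma\le C\bar N_t^\gamma$. Hence
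\[
\|\phi_t\|_\infty\le CY_j,\qquad[\phi_t]_\gamma\le CY_j\big(\bar N_t^\gamma+M^{\gamma/2}\big).
\]
By \eqref{part}, $\Gamma_T(\phi)\le CM^{a/2}Y_j$. By \eqref{part} and \eqref{det}, $[y^j]_*\le CM^{a/2}R$. Both $Z^\phi$ and $y^j$ vanish at time $\tau_j$. So Proposition \ref{moment} and \eqref{short} with $\delta=1/M$ yield
\[
\|Y_j\|_{L^2}\le2\|Y_{j-1}\|_{L^2}+CM^{(a-\gamma')/2}\big(\|Y_j\|_{L^2}+\|R\|_{L^2}\big).
\]
Since $a<\gamma'$, the last coefficient is at most $\frac12$ for $M\ge M_0$. Then $\|Y_j\|_{L^2}\le4\|Y_{j-1}\|_{L^2}+\|R\|_{L^2}$, so $\|Y_j\|_{L^2}\le4^{j+1}\|R\|_{L^2}$. Summing over $j\le M(T+1)$ and letting $n\to\infty$ gives \eqref{stab}.

\smallskip
{\it Step 2: the event $\{R\le1\}$.} Let $L=d\qq/d\pp$. By Lemma \ref{gir} and the supermartingale property of stochastic exponentials, $\ee[L;R\le1]\le e$. For any $\Lambda\in\mathcal F_T$, the Cauchy--Schwarz inequality gives
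\[
\qq(\Lambda,\,R\le1)^2\le\ee[L;R\le1]\;\ee[L^{-1};\Lambda]\le e\,\pp(\Lambda).
\]
Now $A_T\le X_T(u)+X_T(v)$, and $v$ has law $P^{u_0}$ under $\qq$. Thus Lemma \ref{tail} implies $\qq(A_T>M,\,R\le1)\le Ce^{-cM^q}$. We split according to the value of $A_T$, and use H\"older's inequality and \eqref{stab}:
\[
\ee\big[\|w\|_\infty^q;R\le1\big]\le C\mathcal E^{q/2}\Big(e^{CM_0}+\sum_{M>M_0}e^{CM}e^{-c(1-q/2)(M-1)^q}\Big)\le C\mathcal E^{q/2}.
\]
The series converges because $1<q<2$.

\smallskip
{\it Step 3: the event $\Omega_1=\{R>1\}$.} We have $\qq(\Omega_1)\le2\mathcal E$. So for every random variable $\xi\ge0$,
\begin{equation}\label{hold}
\ee[\xi;\Omega_1]\le\big(\ee\,\xi^{2/(2-q)}\big)^{1-q/2}(2\mathcal E)^{q/2}.
\end{equation}
In particular, $\ee[\|v\|_\infty^q;\Omega_1]\le C\mathcal E^{q/2}$.

To treat $u$, let $\theta=\inf\{t:R_t>1\}\wedge T$. Since $R_\theta\le1$, \eqref{mom} bounds all moments of $[z^\theta]_*$ independently of $Q$. The field $z-z^\theta$ is the convolution of $\sigma(u)\one_{(\theta,T]}$, for which $\Gamma_T\le CX_T^a\one_{\Omega_1}$. By \eqref{path} at time $T$, Proposition \ref{moment} and \eqref{hold},
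\[
\ee[X_T^q;\Omega_1]\le C\big(\mathcal E^{q/2}+\mathcal E\big)+C\,\ee\big[X_T^{qa/\gamma};\Omega_1\big].
\]
The left side is finite by \eqref{mom}. As $a<\gamma$, the last term is at most $\frac12\ee[X_T^q;\Omega_1]+C\qq(\Omega_1)$. Hence $\ee[\|u\|_\infty^q;\Omega_1]\le C(\mathcal E^{q/2}+\mathcal E)$. Together with Step 2, this proves \eqref{main}.
\end{proof}

\subsection{The proof of Theorem \ref{thm2}}

Assume (P). Then $2a=1-2H<\frac12$ and $\gamma<\frac12$. Since $b$ is bounded, $\sup_t\|\bar u_t\|_{C^\gamma}$ is bounded by a deterministic constant. Double integrals are over $D_T$ unless the variables are shown.

\begin{proof}[Proof of the upper bound]
Denote by $-I_0$ the iterated limit involving $\limsup$. We may assume that $I_0<\infty$, and we must prove $I(U)\le I_0$. Choose a sequence $r\to\infty$ and numbers $\varepsilon_r\to0$ such that the events $\Lambda_r=\{\|u/r-U\|_\infty<\varepsilon_r\}$ satisfy $r^{-q}\log\pp(\Lambda_r)\to-I_0$. Apply Lemma \ref{gir} to $\qq_r=\pp(\cdot\,|\Lambda_r)$, and write $\ee_r$ for its expectation. By \eqref{mom},
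\begin{equation}\label{tight}
r^{-q}\ee_rR_T^2\to2I_0,\qquad\ee_rX_T\le Cr,\qquad\ee_r[z]_*\le Cr^a.
\end{equation}
Consequently, $r^{-\gamma}\sup_t\|u_t-y_t\|_{C^\gamma}$ and $\|y/r-U\|_\infty$ tend to zero in probability. By \eqref{ybound} and $a+q/2=1$, the norms of $y/r$ in $L^2(0,T;C^{1+\gamma})$ are bounded in probability. The path $U$ also belongs to this space. By interpolation, $y/r\to U$ in $L^2(0,T;C^1)$ in probability.

Realize all the $\qq_r$ on one product space. Along a subsequence, a.s.\ and for a.e.\ $t$, the decomposition $u_t=r(y_t/r)+(u_t-y_t)$ satisfies the assumptions of Lemma \ref{hom} in the Appendix. Let $\varphi\in C_c^\infty((0,T)\times(0,1))$. By Lemma \ref{kernel},
\[
r^{-2a}\|\varphi_t\sigma(u_t)\|_\HH^2\le C_\varphi\big(N(u_t)/r\big)^{2a}.
\]
By \eqref{tight} and $2a<1$, the right side is uniformly integrable in $t$ and the sample point jointly. Therefore
\begin{equation}\label{qv}
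r^{-2a}\,\ee_r\int_0^T\|\varphi_t\sigma(u_t)\|_\HH^2\,dt\longrightarrow\kappa\iint\varphi^2|U'|^{2a}.
\end{equation}

Take expectations in the weak form of \eqref{ctrl}. The stochastic integral is square integrable, so
\[
-\ee_r\iint u\,(\partial_t\varphi+\partial_x^2\varphi)=\ee_r\iint b(u)\varphi+\ee_r\int_0^T\langle\varphi_t\sigma(u_t),h_t\rangle_\HH\,dt.
\]
After division by $r$, the left side tends to $\iint\Phi\varphi$. The Cauchy--Schwarz inequality, \eqref{tight} and \eqref{qv} give
\[
\iint\Phi\varphi\le\Big(2I_0\kappa\iint\varphi^2|U'|^{2a}\Big)^{1/2}.
\]
By approximation, this holds for all bounded measurable $\varphi$. The choice $\varphi=\Phi\one_{\{|\Phi|\le n\}}/(|U'|^{2a}+1/n)$ gives $\iint\Phi\varphi\le2I_0\kappa$. Letting $n\to\infty$, we obtain $I(U)\le I_0$.
\end{proof}

For the lower bound, fix $\alpha\in(4a,1)$. This is possible because $H>\frac14$. Call $U$ {\it regular} if its forcing $\Phi$ is bounded, $U'$ is continuous on $D_T$ and uniformly Lipschitz in $x$, and $\iint\Phi^2|U'|^{-\alpha}<\infty$.

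\begin{lemma}\label{dense}
Let $\Phi\in L^2(D_T)$ and $I(U)<\infty$. For every $\varepsilon>0$ there is a regular $V$ with $\|V-U\|_\infty<\varepsilon$ and $I(V)<I(U)+\varepsilon$.
\end{lemma}

\begin{proof}
For small $t_0>0$, the path $U((t-t_0)_+)$ is uniformly close to $U$, and its action is no larger. So we may assume that $\Phi=0$ for $t\le t_0$. Let $(\xi_1,\xi_2)$ be uniformly distributed on the unit disc, with expectation $\mathbf E$, and put
\[
\Xi(t,x)=t(\xi_1\sin\pi x+\xi_2\sin2\pi x).
\]
The functions $\cos\pi x$ and $\cos2\pi x$ have no common zero. Hence the random variable $\Xi'(t,x)$ is bounded by $Ct$ and has a density bounded by $C/t$. It follows that
\begin{equation}\label{rand}
\mathbf E|p+\delta\,\Xi'(t,x)|^{-s}\le C_s(|p|+\delta t)^{-s},\qquad p\in\rr,\ \delta>0,\ 0<s<1.
\end{equation}
Let $\mu_\delta(t,x,p)$ denote the left side for $s=2a$. It is continuous in $p$, and bounded for $t\ge t_0$.

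Take $\Phi_n\in C_c^\infty((t_0,T)\times(0,1))$ converging to $\Phi$ in $L^2$, and let $U_n$ be the corresponding paths. Then $U_n\to U$ uniformly and $U_n'\to U'$ in $L^2$. By \eqref{rand} with $s=\alpha$, the path $V=U_n+\delta\,\Xi$ is a.s.\ regular. The forcing of $\Xi$ is bounded, so Minkowski's inequality and \eqref{rand} give
\[
\big(2\kappa\,\mathbf EI(V)\big)^{1/2}\le\Big(\iint\Phi_n^2\,\mu_\delta(t,x,U_n')\Big)^{1/2}+C\delta^{1-a}.
\]
As $n\to\infty$, the integral tends to $\iint\Phi^2\mu_\delta(t,x,U')$. As $\delta\to0$, this in turn tends to $2\kappa I(U)$, by \eqref{rand} and dominated convergence. It remains to choose $\delta$ small, then $n$ large, and then a suitable value of $(\xi_1,\xi_2)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
By Lemma \ref{dense}, it suffices to show that for regular $U$ and every $\varepsilon>0$,
\begin{equation}\label{lower}
\liminf_{r\to\infty}r^{-q}\log\pp(\|u/r-U\|_\infty<\varepsilon)\ge-I(U).
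\end{equation}
We steer $u$ along $rU$ with a control that oscillates in phase with $\sigma(u)$.

\smallskip
{\it Step 1: the control.} Fix a real $\omega\in C_c^\infty(0,1)$ with $\int\omega=1$. Fix also a real $1$-periodic trigonometric polynomial $\psi$ with mean zero and $\int_0^1\sigma\psi=1$. Put
\[
c_0=\|\omega\|_{L^2}^2\sum_{n\ne0}|n|^{-2a}|\psi_n|^2.
\]
We can make $c_0$ as close to $1/\kappa$ as we wish. Indeed, take $\omega$ close to $1$ in $L^2(0,1)$, and take $\psi_n$ proportional to $|n|^{2a}\sigma_n\one_{\{|n|\le n_0\}}$ with $n_0$ large. Below, constants may depend on $U,\omega,\psi$. The terms $o(\cdot)$ and $O(\cdot)$ in Steps 1 and 2 have deterministic bounds, uniform in time and in the cell.

Choose $\beta$ and $\nu$ with
\[
2a/\alpha<\beta<\tfrac12<\nu<1-\beta,
\]
and divide $[0,1]$ into cells $J=[x_J,x_J+\ell]$ of length $\ell=1/\lceil r^\nu\rceil$. At time $t$, put
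\[
p_J=U'(t,x_J),\qquad \vartheta_J(x)=u(t,x_J)+rp_J(x-x_J),\qquad\Phi_J=\ell^{-1}\int_J\Phi_t\,dx.
\]
Call $J$ {\it steep} if $|p_J|\ge r^{-\beta}$, and {\it flat} otherwise. For large $r$ we have $|U'|\le2r^{-\beta}$ on flat cells. On steep cells, $U'=(1+o(1))p_J$, and $L_J:=rp_J\ell$ satisfies $|L_J|\ge\frac12r^{1-\beta-\nu}$.

Let $\tau$ be the first time at which
\begin{equation}\label{stop}
\max_J\sup_{x\in J}|u(t,x)-\vartheta_J(x)|\ge\frac1{\log r}\qquad\text{or}\qquad N(u_t)\ge r\log r,
\end{equation}
or $T$ if there is none. Both left sides are continuous in $t$, and $\tau>0$ for large $r$. For $t\le\tau$ and a steep cell $J$, define
\[
\chi_J(x)=\omega\Big(\frac{x-x_J}\ell\Big)\psi(\vartheta_J(x)),\qquad m_J=\frac1\ell\int_J\sigma(u_t)\chi_J\,dx.
\]
The function $\sigma\psi-1$ has a bounded primitive. Integration by parts therefore gives
\[
m_J=\int_0^1\omega(s)\,(\sigma\psi)\big(u(t,x_J)+L_Js\big)ds+O(1/\log r)=1+o(1).
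\]
For $t\le\tau$ set
\[
k_t=r\Phi_J\chi_J/m_J\ \text{ on steep cells},\qquad k_t=r\Phi_t/\sigma(u_t)\ \text{ on flat cells}.
\]
Set $k=0$ outside $[0,1]$ and after time $\tau$. Then $|k|\le Cr$, and
\begin{equation}\label{match}
\int_J\big(\sigma(u_t)k_t-r\Phi_t\big)dx=0\qquad\text{for every cell $J$ and every }t\le\tau.
\end{equation}

For bounded $k$ supported in $[0,1]$, we have
\begin{equation}\label{dual}
\|k\|_{-a}^2:=\int_\rr|\widehat k|^2|\xi|^{-2a}d\xi=C_a\int_0^1\!\!\int_0^1\frac{k(x)k(x')}{|x-x'|^{1-2a}}\,dx\,dx'\le C\|k\|_{L^2}^2 .
\end{equation}
Define $h_t\in\HH$ by $\widehat h_t=|\xi|^{-2a}\widehat k_t$. Then $\langle g,h_t\rangle_\HH=\int gk_t\,dx$ and $\|h_t\|_\HH=\|k_t\|_{-a}$. The process $h$ is predictable and bounded. By Girsanov's theorem there is $\qq\sim\pp$ under which $u$ satisfies \eqref{ctrl} with this $h$, and
\[
y_t=\int_0^tS_{t-s}\big(\sigma(u_s)k_s\big)ds,\qquad\Ent(\qq|\pp)=\frac12\,\ee^\qq\int_0^T\|k_t\|_{-a}^2dt.
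\]

\smallskip
{\it Step 2: the entropy.} Write $k=k^{\rm flat}+k^{\rm steep}$. By \eqref{dual}, the regularity of $U$ and $\alpha\beta>2a$,
\[
\int_0^T\|k_t^{\rm flat}\|_{-a}^2dt\le Cr^2\iint\Phi^2\one_{\{|U'|\le2r^{-\beta}\}}\le Cr^{2-\alpha\beta}=o(r^q).
\]
For a steep cell, the rapid decay of $\widehat\omega$ and the fact that $\psi_0=0$ give
\[
\|\chi_J\|_{-a}^2=\ell^{1+2a}\int_\rr\Big|\sum_n\psi_ne^{2\pi inu(t,x_J)}\widehat\omega(\xi-nL_J)\Big|^2|\xi|^{-2a}d\xi=(c_0+o(1))\,\ell\,|rp_J|^{-2a}.
\]
For distinct steep cells $J,J'$, the supports of $\chi_J$ and $\chi_{J'}$ are at distance at least $c\ell$. Express their inner product by the double integral in \eqref{dual}, and integrate by parts $m$ times in $x$ against each exponential in $\psi(\vartheta_J(x))$. Each integration gains a factor $C/|L_J|$, so the inner product is $O(|L_J|^{-m})$. For large $m$, the sum of all off-diagonal terms in $\|k_t^{\rm steep}\|_{-a}^2$ is therefore $o(1)$. Since $\ell\,\Phi_J^2\le\int_J\Phi_t^2dx$, the triangle inequality now gives
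\begin{equation}\label{cost}
\limsup_{r\to\infty}r^{-q}\Ent(\qq|\pp)\le\frac{c_0}2\iint\Phi^2|U'|^{-2a}=c_0\kappa I(U).
\end{equation}

\smallskip
{\it Step 3: the solution follows $rU$.} For $s\le\tau$, the function $\sigma(u_s)k_s-r\Phi_s$ is bounded by $Cr$. By \eqref{match}, it has a primitive that is bounded by $Cr\ell$ and vanishes at $0$ and $1$. The kernel bounds \eqref{gauss}, with one integration by parts, give for $t\le\tau$
\begin{equation}\label{C1}
\|y_t-rU(t)\|_{C^1}\le Cr\int_0^T\min\big(s^{-1/2},\ell/s\big)ds\le Cr\ell\log r.
\end{equation}
As $U'$ is Lipschitz in $x$, on each cell
\begin{equation}\label{aff}
|y(t,x)-y(t,x_J)-rp_J(x-x_J)|\le Cr\ell^2\log r\le Cr^{1-2\nu}\log r.
\end{equation}

Next, $N(u_t)\le r\log r$ for $t\le\tau$. So Proposition \ref{moment} gives $\ee^\qq[z^\tau]_*\le C(r\log r)^a$, and hence $\qq([z^\tau]_*\le r^\gamma)\to1$. We also need a finer bound at the scale of a cell. Cover $D_T$ by at most $Cr^3$ boxes, each the product of a time interval of length at most $\ell^2$ and a cell. By \eqref{inc2} and Burkholder's inequality, for two points of one box, $m\ge2$ and $r$ large,
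\[
\|z^\tau(t,x)-z^\tau(t',x')\|_{L^m(\qq)}\le C_m\rho^H(\ell r\log r)^a\le C_m(\rho/\ell)^H\,r^{a-1/4}.
\]
Here we used $H+a=\frac12$ and $\nu>\frac12$. Apply Kolmogorov's criterion on each rescaled box, with $m$ large. The probability that $z^\tau$ oscillates by more than $1/(2\log r)$ on some box is at most $C_mr^3(r^{a-1/4}\log r)^m$. This tends to zero for large $m$, because $a<\frac14$.

Combine these bounds with \eqref{C1}, \eqref{aff} and \eqref{freq}. With $\qq$-probability tending to one, for all $t\le\tau$ the two left sides in \eqref{stop} are at most
\[
\frac1{2\log r}+C\ell^\gamma+Cr^{1-2\nu}\log r\qquad\text{and}\qquad Cr,
\]
respectively. For large $r$, both are strictly below their thresholds, which forces $\tau=T$. By \eqref{C1}, the event $\Lambda=\{\|u/r-U\|_\infty<\varepsilon\}$ then satisfies $\qq(\Lambda)\to1$. Finally, Jensen's inequality on the partition $\{\Lambda,\Lambda^c\}$ gives
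\[
\log\pp(\Lambda)\ge-\frac{\Ent(\qq|\pp)+\log2}{\qq(\Lambda)}.
\]
Use \eqref{cost} and let $c_0\to1/\kappa$ to obtain \eqref{lower}.
\end{proof}

\subsection{The proof of Corollary \ref{cor}}

\begin{proof}
(a) The upper bound is part of Theorem \ref{thm1}. The path $U=2tT^{-1}\sin\pi x$ has $\|U\|_\infty=2$ and $I(U)<\infty$, so Theorem \ref{thm2} gives the lower bound.

(b) Write $P=P^{u_0}$ and $P_r=P(\cdot\,|\,\|\cdot\|_\infty>r)$. By (a), for large $r$ we have $\Ent(P_r|P)\le Cr^q$, while $W_1(P_r,P)\ge r-\ee\|u\|_\infty$. Thus $\Theta(s)\ge cs^{1/q}$ for large $s$.

Since $P$ is not a point mass, there is a Lipschitz function $g$ on $E_T$ with $|g|\le1$, $\int g\,dP=0$ and $\int g^2dP>0$. For $\varepsilon\le1$, the measure $Q=(1+\varepsilon g)P$ satisfies $\Ent(Q|P)\le\varepsilon^2$. Testing against $g$ gives $W_1(Q,P)\ge c\varepsilon$. Thus $\Theta(s)\ge cs^{1/2}$ for $s\le1$. Monotonicity covers the remaining values of $s$. As $q<2$, the inequality ${\bf T_1}$ fails, and hence so does ${\bf T_2}$.

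(c) Let $Q=(1-\varepsilon)P+\varepsilon P_r$ with $\varepsilon=r^{-(p+q)/2}$. By convexity, $\Ent(Q|P)\le C\varepsilon r^q\to0$ as $r\to\infty$. On the other hand, $W_p(Q,P)\ge\varepsilon^{1/p}r-(\ee\|u\|_\infty^p)^{1/p}\to\infty$.
\end{proof}

\section{Appendix}

Here we prove the deterministic estimates used above. The kernel $G$ is a product of one-dimensional kernels given by the method of images. Hence, for $0<s\le T$, $x,y\in D$ and integers $j,m,n\ge0$,
\begin{equation}\label{gauss}
|\partial_s^j\nabla_x^m\nabla_y^nG_s(x,y)|\le Cs^{-j-(d+m+n)/2}e^{-|x-y|/\sqrt s}.
\end{equation}
Moreover, $\partial_s^j\nabla_x^mG_s(x,\cdot)$ vanishes on $\partial D$.

In the next two lemmas, the H\"older assumption on $\phi$ can be dropped when $a=0$. The factors involving $N$ are then omitted.

\begin{lemma}\label{kernel}
Assume $(H_{\eta,a})$, and let $\|\phi\|_\infty\le1$ and $[\phi]_\gamma\le N^\gamma$. Then, for $0<s\le T$ and $x\in D$,
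\[
\big\|\partial_s^j\nabla_x^mG_s(x,\cdot)\,\phi\big\|_\HH\le Cs^{-j-(m+\eta)/2}\big(1+N^as^{a/2}\big).
\]
Also, $\|\varphi\phi\|_\HH\le C\|\varphi\|_{C^1}(1+N^a)$ for $\varphi\in C_c^\infty((0,1)^d)$.
\end{lemma}

\begin{proof}
Let $0<\ell\le\sqrt T$. Let $g$ be a Lipschitz function on $\rr^d$ that vanishes outside $D$ and outside a ball of radius $C\ell$, and assume $|g|+\ell|\nabla g|\le\ell^{-d}$. We claim that
\begin{equation}\label{bump}
\|g\phi\|_\HH^2\le C\ell^{-2\eta}(1+N\ell)^{2a}.
\end{equation}
The first assertion follows from \eqref{bump} and \eqref{gauss}, by a smooth partition of unity at scale $\ell=\sqrt s$ and the triangle inequality. The second follows by taking $\ell=\sqrt T$.

Put $\psi=g\phi$ and $M=N+1/\ell$. Then $\|\psi\|_{L^2}^2\le C\ell^{-d}$, and
\[
\|\psi(\cdot+l)-\psi\|_{L^2}^2\le C\ell^{-d}\min\big(1,(M|l|)^{2\gamma}\big),\qquad l\in\rr^d.
\]
If $a>0$, then, since $a<\gamma$,
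\begin{equation}\label{sob}
\int|\widehat\psi(\zeta)|^2|\zeta|^{2a}d\zeta=c_{d,a}\int\|\psi(\cdot+l)-\psi\|_{L^2}^2\frac{dl}{|l|^{d+2a}}\le C\ell^{-d}M^{2a}.
\end{equation}
Let $\chi$ be a smooth cutoff at scale $\ell$ that equals one on the support of $g$. Then $\widehat\psi=\widehat\psi*\widehat\chi$ and $\|\widehat\chi\|_{L^1}\le C$, so $|\widehat\psi|^2\le C|\widehat\psi|^2*|\widehat\chi|$. The bound in $(H_{\eta,a})$ extends to all radii at least $T^{-1/2}$, with a larger constant. As $|\widehat\chi(\xi)|\le C\ell^d(1+\ell|\xi|)^{-3}$, we get
\[
\int|\widehat\chi(\xi-\zeta)|\lambda(d\xi)\le C\ell^d\sum_{k\ge0}2^{-3k}\lambda\big(\{|\xi-\zeta|\le2^k/\ell\}\big)\le C\ell^{d-2\eta}(1+\ell|\zeta|)^{2a}.
\]
Integrating against $|\widehat\psi(\zeta)|^2d\zeta$ and using \eqref{sob} gives \eqref{bump}. For $a=0$, only the $L^2$ bound on $\psi$ is needed.
\end{proof}

\begin{lemma}\label{incr}
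Assume $(H_{\eta,a})$, and let $\|\phi_s\|_\infty\le1$ and $[\phi_s]_\gamma\le N_s^\gamma$ for a.e.\ $s\in[0,T]$. Put $G_s=0$ for $s\le0$, and
\[
\mathcal D=\int_0^T\big\|\big(G_{t-s}(x,\cdot)-G_{t'-s}(x',\cdot)\big)\phi_s\big\|_\HH^2\,ds,\qquad\rho=|t-t'|^{1/2}+|x-x'|.
\]
Then
\begin{align}
\mathcal D&\le C\rho^{2-2\eta}\big(1+\|N\|_{L^2(0,T)}^{2a}\big),\label{inc1}\\
\mathcal D&\le C\rho^{2-2\eta}\big(1+\rho\|N\|_{L^\infty(0,T)}\big)^{2a}\qquad\text{if }a<\eta.\label{inc2}
\end{align}
For $h\in L^2(0,T;\HH)$, the function $y(t,x)=\int_0^t\langle G_{t-s}(x,\cdot)\phi_s,h_s\rangle_\HH\,ds$ satisfies
\begin{equation}\label{det}
\|y\|_\infty+[y]_*+\|y\|_{L^2(0,T;C^{1+\gamma})}\le C\big(1+\|N\|_{L^2(0,T)}^a\big)\|h\|_{L^2(0,T;\HH)}.
\end{equation}
\end{lemma}

\begin{proof}
For $s>0$ let $k_0(s)=\min(1,\rho^2/s)\,s^{-\eta}$ and $k_1(s)=s^ak_0(s)$, and let both vanish for $s\le0$. Assume $t'\le t$. The integrand of $\mathcal D$ is at most
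\[
C\big(k_0(t-s)+k_0(t'-s)\big)+CN_s^{2a}\big(k_1(t-s)+k_1(t'-s)\big).
\]
Indeed, if $t-s\le2\rho^2$, apply Lemma \ref{kernel} to the two kernels separately. Otherwise $t'-s\ge(t-s)/2$, and we integrate the derivative bounds of that lemma along the segment joining the two points. Direct integration gives
\[
\|k_0\|_{L^1}+\|k_1\|_{L^{1/(1-a)}}\le C\rho^{2-2\eta},\qquad\|k_1\|_{L^1}\le C\rho^{2-2\eta+2a}\quad\text{if }a<\eta.
\]
So \eqref{inc1} and \eqref{inc2} follow from H\"older's inequality.

The bounds on $[y]_*$ and $\|y\|_\infty$ follow from \eqref{inc1} and the Cauchy--Schwarz inequality. Interpolating between $m=1$ and $m=2$ in Lemma \ref{kernel}, we get
\[
\|y_t\|_{C^{1+\gamma}}\le C\int_0^t(t-s)^{-(1+\gamma+\eta)/2}\big(1+(t-s)^{a/2}N_s^a\big)\|h_s\|_\HH\,ds.
\]
Since $\gamma+\eta<1$, the function $s^{-(1+\gamma+\eta)/2}$ is in $L^1(0,T)$, and $s^{-(1+\gamma+\eta-a)/2}$ is in $L^{2/(2-a)}(0,T)$. The $L^{2/(1+a)}$ norm of $N^a\|h\|_\HH$ is at most $\|N\|_{L^2}^a\|h\|_{L^2(0,T;\HH)}$. Young's convolution inequality now gives the last bound in \eqref{det}.
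\end{proof}

\begin{lemma}\label{hom}
Assume {\rm(P)}. Along a sequence $r\to\infty$, let $v_r=rV_r+z_r$, where $V_r\to V$ in $C^1([0,1])$ and $r^{-\gamma}[z_r]_\gamma\to0$. Then, for every $\varphi\in C_c^\infty(0,1)$,
\[
r^{-2a}\|\varphi\,\sigma(v_r)\|_\HH^2\longrightarrow\kappa\int_0^1\varphi^2|V'|^{2a}dx.
\]
\end{lemma}

\begin{proof}
Let $g_r=\varphi\sigma(v_r)$. By the identity in \eqref{sob} and a change of variables,
\[
r^{-2a}\|g_r\|_\HH^2=c_{1,a}\int_\rr\|g_r(\cdot+l/r)-g_r\|_{L^2}^2\frac{dl}{|l|^{1+2a}},\qquad c_{1,a}^{-1}=\int_\rr|e^{2\pi il}-1|^2\frac{dl}{|l|^{1+2a}}.
\]
The squared norm under the integral is at most $C\min(1,|l|^{2\gamma})$. By dominated convergence, it suffices to find its limit for fixed $l$.

We have $v_r(x+s/r)-v_r(x)\to sV'(x)$, uniformly for bounded $s$ and for $x$ in compact subsets of $(0,1)$. Put
\[
\Psi(x,\vartheta)=\varphi(x)^2\big|\sigma(\vartheta+lV'(x))-\sigma(\vartheta)\big|^2.
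\]
Then the squared norm equals $\int\Psi(x,v_r(x))dx+o(1)$. Translate $x$ by $s/r$ and average over $s\in[0,M]$. For fixed $M$, this gives
\[
\int\Psi(x,v_r(x))\,dx=\int\frac1M\int_0^M\Psi\big(x,v_r(x)+sV'(x)\big)\,ds\,dx+o(1).
\]
For each $x$, the inner average tends to $\int_0^1\Psi(x,\vartheta)d\vartheta$ as $M\to\infty$, uniformly in $r$. This follows from periodicity if $V'(x)\ne0$, and from $\Psi(x,\cdot)=0$ otherwise. By Parseval's identity, the limit for fixed $l$ is therefore
\[
\int_0^1\varphi(x)^2\sum_n|\sigma_n|^2\big|e^{2\pi inlV'(x)}-1\big|^2dx.
\]
Integration against $c_{1,a}|l|^{-1-2a}dl$ replaces the last factor by $|nV'(x)|^{2a}$, which proves the lemma.
\end{proof}

\end{document}
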